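# APPROXIMATION SCHEMES FOR PLACING STATIONARY MONITORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender places $m$ stationary monitors anywhere in a box of fixed dimension. An adversary who sees them then takes the route of least exposure, where exposure is the negative logarithm of the evasion probability. We give approximation schemes in which both $m$ and the size of the box are part of the input. We assume that monitors have bounded range and a Lipschitz response, that the adversary moves in short steps and can travel between nearby points, and that the terrain's native detection rate varies by at most a constant factor. Whenever $m$ monitors can force exposure $z$, we find $(1+\epsilon)m$ monitors that force $(1-\epsilon)z$. The running time is quasi-polynomial for every ratio of monitor strength to native detection, even with no native detection. It is polynomial, with an exponent independent of $\epsilon$, when the two are comparable and the network's nodes are well separated. Both bounds extend to continuous paths over Lipschitz terrain with a positive native rate. Unless P = NP, there is no polynomial-time scheme if long steps or unbounded variation of the native rate are allowed, and no fully polynomial scheme even under all of our assumptions.

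**Keywords:** shortest path network interdiction, sensor placement, minimal exposure, approximation schemes

## 1. Introduction

A port or a border is only as well guarded as its safest crossing. Romich, Lan, and Smith [18] study how to make that crossing as risky as possible with stationary monitors whose effect decays with distance. The monitors may stand anywhere in a rectangle, detections are independent, and the adversary chooses a path on a grid after observing the placement. Their algorithm reaches a prescribed tolerance after a bounded number of mixed-integer programs, but each program is as large as the instance. Their experiments use at most four monitors. This leaves open whether a near-optimal placement of many monitors over a large area can be found efficiently.

The same objective appears in sensor networks as the *minimal exposure* of Meguerdichian et al. [16]. Amaldi et al. [2] and Lessin et al. [15] maximize it by integer programming, and [2] also gives heuristics. The problem is a geometric form of shortest path interdiction [12], which is a linear program when the interdiction resource is divisible [9]. With indivisible resources on general graphs, no constant-factor approximation exists under the Unique Games Conjecture, even with a constant-factor excess in the budget [13]. The problem remains strongly NP-hard on planar digraphs [17]. We know of no earlier approximation scheme for maximizing minimal exposure when the number of monitors is part of the input.

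The difficulty is that exposure accumulates along a route. If the area is cut into pieces, the defender must decide how much exposure each piece supplies to each path. This decision is a node potential, whose values along a cut have far too many possibilities to enumerate.

We make three contributions. The first two hold under assumptions (A1)–(A3) of § 2, which formalize those in the abstract.

1. We give a quasi-polynomial scheme for monitors of any strength, on networks of any resolution (Theorem 3.4). It shows that polylogarithmically many numbers describe the potential on a box well enough, because the mismatch can be repaired with few extra monitors.
2. We give a scheme with running time $g(\epsilon)$ times a polynomial when native detection is comparable to that of a monitor and the nodes are well separated (Theorem 4.3). It solves mixed-integer programs of bounded size only, and it places no limit on how many monitors may be stacked.
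3. We show that long moves, or unbounded variation of the native rate, rule out such schemes under standard complexity assumptions (Theorem 6.1). In particular, this applies to the unrestricted model of [18].

The schemes cover the model of [18] for any number of columns and monitors when its other parameters are bounded (§ 2.2). They are complexity results, and their dependence on $\epsilon$ is too large for direct use.

Several ideas are borrowed. The recursion in § 3 is in the spirit of Arora [3]. Lemma 3.1 is a discrete relative of the Poincaré inequality of De Giorgi, Carriero, and Leaci [7], proved by canonical paths [8]. Lemma 3.2 adapts the "fundamental estimate" of $\Gamma$-convergence [6]. Lemma 4.1 is a randomized form of the laminates used to relax scalar variational problems [5]. The shifted grids come from Hochbaum and Maass [11], and the gadget in § 6 is modeled on reductions for length-bounded cuts [4].

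Section 2 states the model, and §§ 3 and 4 present the two algorithms. Section 5 treats exact budgets and continuous paths. Section 6 contains the hardness results, and § 7 concludes.

## 2. Formulation

**2.1. Preliminaries.** Fix a dimension $d$ and integers $r\ge\sqrt d$ and $\kappa\ge r$. The letter $C$ denotes constants that depend only on $d,r,\kappa$ and may change from line to line. Throughout, $0<\epsilon\le 1/10$.

The area $X\subset\mathbb R^d$ is a box with integer corners, partitioned into half-open unit *cells*. The adversary moves on a simple digraph $(V,A)$ with $V\subset X$ and at least one node in every cell. There are disjoint nonempty sets of origins and destinations, and every node is reachable from an origin. An arc $a=(u,v)$ has Euclidean length $|a|$ and midpoint $c_a$.

A *placement* $\mathbf x$ is a multiset of $|\mathbf x|$ points of $X$. The exposure of arc $a$ is

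$$\ell_a(\mathbf x)=|a|\Big(f_a+\sum_{x\in\mathbf x}\phi_a(x)\Big).\tag{2.1}$$

Here $f_a$ is the native detection rate and $\phi_a(x)$ is the rate added by a monitor at $x$. The monitor *sees* $a$ if $\phi_a(x)>0$. The *label* of a node is the least exposure of a path to it from an origin. The *value* of $\mathbf x$ is the least label of a destination, so the adversary's best evasion probability is $e^{-\text{value}}$. Let $\mathrm{OPT}(m)$ be the largest value attainable with $m$ monitors.

We assume the following, for a given number $b\ge0$.

- **(A1)** Every arc has $|a|\le r$. The function $\phi_a:X\to[0,\kappa]$ is $\kappa$-Lipschitz, $\phi_a(c_a)\ge1/\kappa$, and $\phi_a(x)=0$ unless $x$ is within $r$ of both ends of $a$.
- **(A2)** Every arc has $f_a\ge b$.
- **(A3)** For every placement, the labels $\pi$ satisfy
$$|\pi_u-\pi_v|\le\kappa\big(b+N(u)\big)\quad\text{whenever }\|u-v\|\le2r,\tag{2.2}$$
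where $N(u)$ is the number of monitors within $\kappa$ of $u$.

Thus $b$ measures native detection relative to a monitor. The assumptions need only hold after all exposures are divided by a common unit. We assume that the data can be evaluated to any precision in polynomial time. We suppress their rounding, since polynomially many bits make its effect smaller than the slack allowed below.

An **$\epsilon$-answer** to a pair $(m,z)$ with $z>0$ is one of the following:

- a correct report that $\mathrm{OPT}(m)<z$; or
- a placement of at most $(1+\epsilon)m$ monitors with value at least $(1-\epsilon)z$.

If $p^*$ is the optimal evasion probability, then a value of $(1-\epsilon)\mathrm{OPT}(m)$ gives evasion probability $(p^*)^{1-\epsilon}\le p^*+\epsilon$. This is the form of tolerance used in [18].

**2.2. Two examples.** First, suppose that $b\le f_a\le\kappa_0b$, and that from any node the adversary can reach any node within $2r$ along a path of Euclidean length at most $\kappa_0$. Given (A1), bounding the exposure of these paths proves (A3) with a larger $\kappa$. This covers grids of any fineness on which the adversary moves freely.

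Second, in [18] the adversary moves from any node of one column to any node of the next. An arc with factor $v_a$ has $|a|f_a=-\ln v_a$, and

$$|a|\phi_a(x)=-\ln\min\{1,\ \delta_p+(1-\delta_p)\|x-c_a\|_1/R\}.\tag{2.3}$$

Fix the number of rows, $\delta_p$, and the size of $R$ relative to the row and column spacings, and rescale to the unit grid. Suppose that the numbers $-\ln v_a$ lie within a constant factor of one another, or all vanish. Then (A1) and (A2) hold. Every label in column $i+1$ lies between the least label $\mu_i$ of column $i$ and $\mu_i$ plus the largest exposure of an arc leaving column $i$. This gives (A3).

**2.3. Potentials and blankets.** A *potential* for target $z$ is a function from nodes to $[0,z]$ that equals $0$ at origins and $z$ at destinations. For $a=(u,v)$, write $\Delta_a\pi=\pi_v-\pi_u$. If $\mathbf x$ has value at least $z$, its labels truncated at $z$ form a potential that satisfies (2.2) and $\Delta_a\pi\le\ell_a(\mathbf x)$ for all $a$. Conversely, summing such arc inequalities along a path bounds its exposure from below.

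Take a grid of mesh $1/(2d\kappa^2)$ in a cell and put $2\kappa$ monitors at each grid point. By (A1), this adds at least $1$ to the rate of every arc whose midpoint is in the cell. We call $k$ copies of this arrangement a *blanket of height $k$*. It uses at most $Ck$ monitors.

## 3. A Quasi-Polynomial Algorithm for Monitors of Any Strength

Fix $(m,z)$ and define

$$b_1=b+\frac{\epsilon z}{r|V|},\qquad H=\lfloor\log_{3/2}|V|\rfloor+1,\qquad \eta=\frac{\epsilon}{C_0H^2},\qquad \mathcal L=\log\big(|V|(m+2)(z+1/z)\big),$$

where the constant $C_0$ is chosen sufficiently large.

In this section a *box* $Q$ is a box made of cells, and $\rho(Q)$ is its longest side. A placement *supports* a potential $\pi$ on $Q$ *with slack $\gamma$* if

$$\Delta_a\pi\le\ell_a(\mathbf x)+\gamma b_1|a|\quad\text{for all arcs inside }Q.$$

A box is a *leaf* if $\rho(Q)\le\eta^{-2}$. To *split* any other box, choose a slab of width $w=\lfloor\eta\rho(Q)\rfloor$, made of cells, across the middle third of a longest side. Let $Q_1$ consist of the slab and everything before it, and $Q_2$ of the slab and everything after it. Each $Q_i$ has at most two thirds of the volume of $Q$, and $\rho(Q)/3\le\rho(Q_i)\le\rho(Q)$. Repeated splitting of $X$ therefore has depth less than $H$.

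Let $s(Q)=\lceil\eta^2\rho(Q)\rceil$. Fix a partition of $Q$ into at most $(\eta^{-2}+1)^d$ boxes, called *pieces*, with sides at most $s(Q)$. A *sketch* on $Q$ is a function that is constant on each piece and takes values in $b_1\mathbb Z\cap[0,z]$.

We compare two functions on the nodes of a box by

$$D_\tau(\pi,t)=\sum_{\text{cells }y}\Big\lceil\max_{v\in y}\big(|\pi_v-t_v|-\tau\big)^+\Big\rceil .$$

If the functions are defined on nested boxes, the sum is over the smaller one. Differences up to $\tau$ will be absorbed by native detection. Larger ones will be paid for in whole monitors, which explains the ceiling. Note that

$$D_{\tau+\tau'}(\pi,t')\le D_\tau(\pi,t)+D_{\tau'}(t,t').\tag{3.1}$$

Finally, set $\beta(Q)=2(d\kappa+1)\,b_1s(Q)$.

**3.1. Sketching and gluing.**

**Lemma 3.1.** *Let $\mathbf x^*$ have value at least $z$, and let $\pi^*$ be its truncated labels. Let $k(Q)$ count its monitors within $\kappa$ of $Q$. Every box $Q$ has a sketch $t_Q^*$ with*
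$$D_{\beta(Q)/2}(\pi^*,t^*_Q)\le C\,s(Q)\,k(Q).$$

*Proof.* Write $s=s(Q)$, and let $N(y)$ count the monitors within $\kappa$ of cell $y$. Consider a piece $B$ with $|B|$ cells. Join each ordered pair $y,y'$ of its cells by the path of cells $P(y,y')$ that corrects the coordinates one at a time, in order. This path has at most $ds$ cells.

Nodes in equal or face-adjacent cells are within $2r$ of each other. Hence (2.2) gives, for all nodes $v\in y$ and $v'\in y'$,

$$|\pi^*_v-\pi^*_{v'}|\le d\kappa bs+\kappa\sum_{y''\in P(y,y')}N(y'').\tag{3.2}$$

The last term is an integer.

A cell on the $i$-th leg of $P(y,y')$ determines the coordinates of $y'$ before $i$ and those of $y$ after $i$. Each cell therefore lies on at most $ds|B|$ paths. By averaging, some $y$ satisfies

$$\sum_{y'}\sum_{y''\in P(y,y')}N(y'')\le ds\sum_{y''\subset B}N(y'').$$

On $B$, let $t_Q^*$ be the value of $\pi^*$ at a node of this $y$, rounded down to a multiple of $b_1$. By (3.2), $B$ contributes at most $d\kappa s\sum_{y''\subset B}N(y'')$ to $D_{\beta(Q)/2}$. Sum over the pieces and use $\sum_{y\subset Q}N(y)\le Ck(Q)$. ∎

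**Lemma 3.2.** *Let $(Q_1,Q_2)$ be a split of $Q$, and let $\mathbf x_i$ support $\pi_i$ on $Q_i$ with slack $\gamma$. For a sketch $t$ on $Q$ and $\tau\ge0$, put $D=D_\tau(\pi_1,t)+D_\tau(\pi_2,t)$. There is a constant $C_1$ with the following property. By adding at most $C_1D/(\eta\rho(Q))$ monitors to $\mathbf x_1\cup\mathbf x_2$, one can support a potential $\pi$ on $Q$ with slack $\gamma+C\tau/(\eta\rho(Q)b_1)$ and with $D_\tau(\pi,t)\le D$.*

*Proof.* Let the slab occupy $[p,p+w)$ in the splitting coordinate. On the slab, let $\delta=\pi_2-\pi_1$, and let $\delta'$ be $\delta$ truncated to $[-2\tau,2\tau]$. In a cell $y$ of the slab we have $|\delta-\delta'|\le D(y)$, where the integer $D(y)$ is the contribution of $y$ to $D$.

Define two ramps in the splitting coordinate, each rising linearly from $0$ to $1$. The slow ramp $\chi$ rises over $[p+r,p+w-r]$. The fast ramp $\sigma$ rises over $[\theta,\theta+1]$, for an integer $\theta\in[p+r,p+w-r-1]$. Set $\pi=\pi_1$ before the slab, $\pi=\pi_2$ after it, and

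$$\pi=\pi_1+\chi\delta'+\sigma(\delta-\delta')\quad\text{on the slab}.$$

On the slab, $\pi$ lies between $\pi_1$ and $\pi_2$. Hence it is a potential, and $D_\tau(\pi,t)\le D$.

An arc that is not inside the slab lies in some $Q_i$ and has $\pi=\pi_i$ at both ends. For an arc $a=(u,v)$ inside the slab, $\Delta_a\delta'=c\,\Delta_a\delta$ for some $c\in[0,1]$. With $\alpha=\chi_uc+\sigma_u(1-c)\in[0,1]$, we obtain

$$\Delta_a\pi=(1-\alpha)\Delta_a\pi_1+\alpha\Delta_a\pi_2+(\chi_v-\chi_u)\delta'_v+(\sigma_v-\sigma_u)(\delta_v-\delta'_v).$$

The first two terms sum to at most $\ell_a(\mathbf x_1\cup\mathbf x_2)+\gamma b_1|a|$. The third is at most $2\tau|a|/(w-2r)$, and $w-2r\ge\eta\rho(Q)/2$. The fourth is at most $|a|D(y)$, where $y$ is the cell of $v$, and it vanishes unless $y$ is within $r$ of the layer $[\theta,\theta+1]$.

For each such cell $y$, put blankets of height $D(y)$ on all cells within $r$ of $y$. These cover the fourth term. A cell is used for at most $C$ of the $w-2r$ values of $\theta$, so the best $\theta$ requires at most $CD/(w-2r)$ monitors. ∎

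**Lemma 3.3.** *For each leaf $Q$ one can list a family $\mathcal F(Q)$ of $\exp((\mathcal L/\epsilon)^{O(d^2)})$ placements with the following property. If $k\le m$ monitors support $\pi$ on $Q$ with slack $0$, then a member of $\mathcal F(Q)$ with at most $(1+\epsilon)k$ monitors supports $\pi$ with slack $\epsilon$.*

*Proof.* Discard the monitors farther than $r$ from $Q$. Let $k_0=\lceil C\eta^{-2d}/\epsilon\rceil$, with $C$ large.

If $k\le k_0$, move each monitor by at most $\epsilon b_1/(\kappa k_0)$ to a fixed fine grid. Every rate falls by at most $\epsilon b_1$. The result is described by at most $k_0$ grid points.

If $k>k_0$, move each monitor by at most $1/(\kappa k_0)$ to a fixed coarse grid, which has at most $C\eta^{-2d}k_0^d$ relevant points. Every rate falls by at most $k/k_0$. Blankets of height $\lceil k/k_0\rceil$ on all cells of $Q$ restore the rates with at most $\epsilon k$ monitors. The result is described by a multiplicity in $\{0,\dots,m\}$ at each coarse grid point.

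Let $\mathcal F(Q)$ contain all placements of these two forms. ∎

**3.2. Overall approach.** For a box $Q$ reached after $j$ splits, put

$$\tau_j(Q)=(H-j)\beta(Q),\qquad \Lambda_j(Q)=\frac{jC_1}{\eta\rho(Q)}.$$

We compute a number $F_j(Q,t)$ for every such box and every sketch $t$ on it.

**SketchAlg**

1. If $Q$ is a leaf, let $F_j(Q,t)$ be the minimum of $|\mathbf x|+\Lambda_j(Q)D_{\tau_j(Q)}(\pi,t)$ over all $\mathbf x\in\mathcal F(Q)$ and all potentials $\pi$ that $\mathbf x$ supports on $Q$ with slack $\epsilon$.
2. Otherwise, minimize over all splits of $Q$ and all sketches $t_i$ on $Q_i$:
$$F_j(Q,t)=\min\sum_{i=1}^2\Big[F_{j+1}(Q_i,t_i)+\Lambda_{j+1}(Q)\,D_{\beta(Q)}(t_i,t)\Big].$$
3. If $\min_tF_0(X,t)>(1+3\epsilon)m$, report that $\mathrm{OPT}(m)<z$. Otherwise, assemble a placement from the minimizing choices by Lemma 3.2.

To perform Step 1, enumerate $\mathbf x$ and the integer cell contributions to $D$, each of which is at most $\lceil z\rceil$. The existence of $\pi$ is then a linear feasibility problem.

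**Theorem 3.4.** *Under (A1)–(A3), for every $b\ge0$, an $\epsilon$-answer to $(m,z)$ can be found in time $\exp((\mathcal L/\epsilon)^{O(d^2)})$ times a polynomial in the input length.*

*Proof.* There are at most $|V|^2$ boxes, and each has at most $(r|V|/\epsilon+1)^{(\eta^{-2}+1)^d}$ sketches. Together with Lemma 3.3, this gives the time bound.

*The returned placement is good.* We show, by induction from the leaves, that if $F_j(Q,t)$ is finite then we can construct $\mathbf x$ supporting some $\pi$ on $Q$ with slack $\epsilon+(H-j)\epsilon/H$ and

$$|\mathbf x|+\Lambda_j(Q)D_{\tau_j(Q)}(\pi,t)\le F_j(Q,t).\tag{3.3}$$

For a leaf this is the definition. Otherwise, let $(\mathbf x_i,\pi_i)$ be the pairs constructed for the minimizing $(Q_i,t_i)$. Let $D=\sum_iD_{\tau_j(Q)}(\pi_i,t)$. We have $\tau_{j+1}(Q_i)+\beta(Q)\le\tau_j(Q)$ and $\Lambda_{j+1}(Q_i)\ge\Lambda_{j+1}(Q)$. Thus (3.1) and the induction hypothesis give

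$$|\mathbf x_1|+|\mathbf x_2|+\Lambda_{j+1}(Q)D\le F_j(Q,t).$$

Lemma 3.2 adds at most $(\Lambda_{j+1}(Q)-\Lambda_j(Q))D$ monitors, which proves (3.3). Since $s(Q)\le2\eta^2\rho(Q)$, it raises the slack by at most $CH\eta\le\epsilon/H$.

At the root, the slack is at most $2\epsilon$. Consider a simple origin–destination path with exposure $\ell$. By (A2) and the definition of $b_1$, it has $b_1\sum_a|a|\le\ell+\epsilon z$. Hence $z\le\ell+2\epsilon(\ell+\epsilon z)$, and so $\ell\ge(1-3\epsilon)z$.

*The report is correct.* Suppose that $m$ monitors attain value $z$, and use the notation of Lemma 3.1. We claim that

$$F_j(Q,t_Q^*)\le(1+\epsilon)(1+CH\eta)^{H-j}k(Q).\tag{3.4}$$

Every box of positive depth has $\rho(Q)\ge\eta^{-2}/3$, so $s(Q)\le4\eta^2\rho(Q)$ and $\Lambda_j(Q)s(Q)\le CH\eta$. Also $\Lambda_0=0$. For a leaf, (3.4) now follows from Lemmas 3.1 and 3.3.

For any other box, the middle third contains at least $1/(C\eta)$ slabs whose $\kappa$-neighborhoods are disjoint. One of them gives

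$$k(Q_1)+k(Q_2)\le(1+C\eta)k(Q).$$

By (3.1) and Lemma 3.1, $D_{\beta(Q)}(t^*_{Q_i},t^*_Q)\le Cs(Q)k(Q)$. The two penalty terms in Step 2 therefore total at most $CH\eta\,k(Q)$, and (3.4) follows by induction.

At the root, the right side of (3.4) is at most $(1+\epsilon)e^\epsilon m\le(1+3\epsilon)m$. Thus SketchAlg finds a $3\epsilon$-answer, and we rescale $\epsilon$. ∎

## 4. A Polynomial Algorithm for Comparable Native Detection

In this section we also assume:

- **(A4)** $1/\kappa\le b\le1$, and distinct nodes are at least $1/\kappa$ apart.

Every arc now has exposure at least $\kappa^{-2}$, and a monitor at its midpoint adds at least $\kappa^{-2}$.

This gives a *repair rule*. Suppose that $\Delta_a\pi$ exceeds a desired bound by at most $e_a\ge0$ on each arc $a$. Add $\lceil\kappa^2e_a\rceil$ monitors at $c_a$ whenever $e_a>\epsilon\kappa^{-2}$. This uses at most $(2\kappa^2/\epsilon)\sum_ae_a$ monitors and leaves an excess of at most $\epsilon\kappa^{-2}$ on every arc.

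**4.1. Window relaxation.** Let the *sites* be the arc midpoints together with a grid of mesh $\epsilon^2/C$ in $X$. Moving $m$ monitors to nearest sites lowers the arc exposures by a total of at most $\epsilon^2m/(2\kappa^2)$, if $C$ is large. Apply the repair rule. If $\mathrm{OPT}(m)\ge z$, it follows that at most $m'=\lfloor(1+\epsilon)m\rfloor$ monitors on sites attain the value $z'=z/(1+\epsilon)$.

For the rest of § 4, constants $C$ may also depend on $\epsilon$. We describe a placement by its vector $n$ of site multiplicities, with total $|n|$. We extend $\ell_a(n)$ affinely to real vectors.

For a closed cube $U$, let $Y(U)$ be the set of sites within $\kappa$ of $U$. A *local solution* on $U$ is a pair $(n,\pi)$ such that:

- $n\in\{0,\dots,m'\}^{Y(U)}$, and $\pi$ is a potential for target $z'$ on $V\cap U$;
- $\Delta_a\pi\le\ell_a(n)$ for all arcs inside $U$;
- (2.2) holds for all pairs of nodes in $U$ at distance at most $2r$.

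Apart from the integrality of $n$, these conditions are linear. Let $P_U$ be the convex hull of the local solutions.

Choose large integers $M_1$ and $I$, depending only on $d,r,\kappa,\epsilon$. Set $M_{i+1}=M_i^{10d+4}$ and $K=M_{I+1}$. The *windows* are the cubes $Kp+[0,2K]^d$, with $p\in\mathbb Z^d$, that meet $X$. Every cube of side at most $K$ that meets $X$ lies in a window. Every site belongs to $Y(W)$ for at most $3^d$ windows $W$.

The relaxation asks for $(\bar n,\bar\pi)$ with

$$|\bar n|\le m',\qquad(\bar n,\bar\pi)|_W\in P_W\quad\text{for every window }W.\tag{4.1}$$

It is feasible if $\mathrm{OPT}(m)\ge z$.

**WindowAlg**

1. Solve (4.1). If it is infeasible, report that $\mathrm{OPT}(m)<z$.
2. For each $i\le I$ and each shift $\theta\in\{0,\dots,M_i^{10}-1\}$, partition space into half-open cubes of side $M_i^{10}$, shifted by $\theta(1,\dots,1)$. Call these cubes *blocks*.
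3. For each block $Q$ that meets $X$, let $U$ be its closure, enlarged by $r$ on every side. Minimize $|n|$ over nonnegative integer $n$ on $Y(U)$ and real $\pi$ on $V\cap U$, subject to two conditions.
   - $\pi=\bar\pi$ at origins, at destinations, and at all nodes within $r$ of the complement of $Q$.
   - $\Delta_a\pi\le\ell_a(n)+2\epsilon\kappa^{-2}$ for every arc with tail in $Q$.
4. Add up the block placements. Return the smallest total over all $(i,\theta)$.

**4.2. Mixing potentials.** The average of several local solutions has fractional monitors. The next lemma replaces the average potential by a nearby function that, in most places, copies the increments of a single solution.

**Lemma 4.1.** *Let $\pi^1,\dots,\pi^k$ be functions on a finite set, with $k\le2^h$. Let $\lambda_j>0$ be weights with sum $1$, and let $T>0$. There are a random function $\hat\pi$, random indices $J(u)$, and random probability vectors $\alpha(u,v)$ such that:*

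*(a) $\min_j\pi^j\le\hat\pi\le\max_j\pi^j$ and $|\hat\pi-\sum_j\lambda_j\pi^j|\le hT$ everywhere.*

*(b) $\hat\pi_v-\hat\pi_u=\sum_j\alpha_j(u,v)(\pi^j_v-\pi^j_u)$.*

*(c) $\mathbb E\,\alpha_j(u,v)=\Pr[J(u)=j]=\lambda_j$.*

*(d) Call $(u,v)$ broken unless $J(u)=J(v)$ and $\alpha_{J(u)}(u,v)=1$. The pair is broken with probability at most $2h\omega/T$, where $\omega=\sum_j\lambda_j|\pi^j_v-\pi^j_u|$.*

*Proof.* The case $k=1$ is trivial. Otherwise, divide the functions into two groups of at most $2^{h-1}$, with total weights $p$ and $q=1-p$. By induction, obtain $(\pi',J',\alpha')$ and $(\pi'',J'',\alpha'')$ for the two groups, with normalized weights.

Let $P=T/(pq)$. Let $S$ be an independent, uniformly random translate of $[0,pP)+P\mathbb Z$. Define

$$y=\pi'-\pi'',\qquad G(t)=\int_0^t\mathbf 1_S,\qquad\hat\pi=\pi''+G(y).$$

The number $G(t)$ lies between $0$ and $t$, and $|G(t)-pt|\le pqP=T$. This proves (a).

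Let $\sigma$ be the fraction of the interval between $y_u$ and $y_v$ that lies in $S$, with $\sigma=\mathbf 1_S(y_u)$ if $y_u=y_v$. Put $\alpha=(\sigma\alpha',(1-\sigma)\alpha'')$. Put $J(u)=J'(u)$ if $y_u\in S$, and $J(u)=J''(u)$ otherwise. Then (b) holds. Conditionally on the two group outcomes, $\mathbb E\sigma=\Pr[y_u\in S]=p$, which gives (c).

Write $\omega=p\omega'+q\omega''$, where $\omega'$ and $\omega''$ are the corresponding quantities for the groups. By (b) and (c) for the groups, $\mathbb E|y_v-y_u|\le\omega'+\omega''$. The interval between $y_u$ and $y_v$ therefore contains an endpoint of $S$ with probability at most

$$2pq(\omega'+\omega'')/T\le2\omega/T.$$

If it contains none, then $(u,v)$ is broken only if it is broken in the group selected by $y_u$. That event has probability at most $2(h-1)(p\omega'+q\omega'')/T$. This proves (d). ∎

**4.3. Rounding.** Fix a solution of (4.1). For each window, fix a representation of its restriction as a convex combination of local solutions. For a given $(i,\theta)$, write $M=M_i$ and $M_+=M_{i+1}$. Call a site $x$:

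- *huge* if $\bar n_x\ge M_+$;
- *tiny* if $\bar n_x\le1/M_+$;
- *good* if $\bar n_x\ge1/M$, every site $x'$ within $2\kappa$ of $x$ has $\bar n_{x'}\le M$, and $x$ is at least $M^9+2\kappa$ from every block boundary;
- *bad* otherwise.

For a block $Q$, choose a window containing $U$ and restrict its representation to $U$. This gives $(\bar n,\bar\pi)|_U=\sum_j\lambda_j(n^j,\pi^j)$. Let $\bar n(U)$ be the sum of $\bar n_x$ over $Y(U)$, and let $B(U)$ be the same sum over bad sites only. Also let

$$\mu(U)=\sum_j\lambda_j\sum_{x\in Y(U)}n^j_x\,\mathbf 1[M<n_x^j<M_+].$$

**Lemma 4.2.** *If $M_1$ is large enough, the optimum in Step 3 is at most*
$$\bar n(U)+C\big(\bar n(U)/M+B(U)+\mu(U)\big).$$

*Proof.* There are at most $CM^{10d}$ sites and nodes associated with $U$. By Carathéodory's theorem, we may assume that the representation has at most $CM^{10d}$ terms, while preserving its mean and $\mu(U)$.

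*Merging rare solutions.* Call $j$ exceptional if $n^j_x\ge1$ at some tiny site or $n_x^j\ge M_+$ at some good site. By Markov's inequality, the exceptional terms have total weight at most $CM^{10d+1}/M_+\le M^{-2}$.

Take all of this weight, together with enough weight from the other terms to reach exactly $M^{-2}$. Replace it by its barycenter $(n^0,\pi^0)$, with $\lambda_0=M^{-2}$. The mean is unchanged. The new term satisfies all the linear conditions of a local solution, and $n^0\le M^2\bar n$. Every remaining term is integral and not exceptional.

*The potential.* Apply Lemma 4.1 with $T=M^7$ and $h\le M$, so that $|\hat\pi-\bar\pi|\le M^8$. Let $Z$ be the set of nodes of $U$ within $r$ of a huge site. Define

$$\chi_u=\min\big\{1,\ (\operatorname{dist}(u,\mathbb R^d\setminus Q)-r)^+/M^9\big\}.$$

Set $\pi=\bar\pi$ on $Z$, and $\pi=\bar\pi+\chi(\hat\pi-\bar\pi)$ elsewhere. By Lemma 4.1(a), $\pi$ satisfies the equalities in Step 3.

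*The monitors.* At a huge site, let $\hat n_x=\lceil\bar n_x\rceil$. At a good site, fix a node $u_x$ within $r$ of $x$ and let $\hat n_x=\lceil n_x^{J(u_x)}\rceil$. At all other sites, let $\hat n_x=0$. Only the term $j=0$ is fractional, so $\mathbb E\hat n_x\le\bar n_x+M^{-2}$ at good sites. Thus

$$\mathbb E|\hat n|\le(1+1/M)\,\bar n(U).$$

We next show that every arc with tail in $Q$ satisfies $\Delta_a\pi\le\ell_a(\hat n)+C/M+e_a$, for nonnegative $e_a$ with

$$\mathbb E\sum_ae_a\le C\big(\bar n(U)/M+B(U)+\mu(U)\big).\tag{4.2}$$

Each site sees at most $C$ arcs, and each arc is seen by at most $C$ sites.

*Arcs with an end in $Z$.* Here $\Delta_a\pi\le\ell_a(\bar n)+M^8$. Huge sites have $\hat n_x\ge\bar n_x$, while good and tiny sites have $\bar n_x\le M$. So we may take $e_a$ to be $CM^8$ plus $C$ times the sum of $\bar n_x$ over the bad sites that see $a$. There are at most $C\bar n(U)/M_+$ such arcs. Their total contribution is at most $C\bar n(U)/M+CB(U)$.

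*Other arcs.* No huge site sees such an arc $a=(u,v)$. We have

$$\Delta_a\pi=(1-\chi_u)\Delta_a\bar\pi+\chi_u\Delta_a\hat\pi+(\chi_v-\chi_u)(\hat\pi_v-\bar\pi_v)\le\ell_a(\nu)+r/M,$$

where $\nu=(1-\chi_u)\bar n+\chi_u\sum_j\alpha_j(u,v)n^j$ and $\mathbb E\nu=\bar n$. It remains to bound $(\nu_x-\hat n_x)^+$ for the sites $x$ that see $a$.

If $x$ is tiny, then $\nu_x\le M^2/M_+\le1/M$, which goes into the term $C/M$. If $x$ is bad, then $\mathbb E\nu_x=\bar n_x$, which is charged to $B(U)$.

If $x$ is good, then $\chi_u=1$ and

$$(\nu_x-\hat n_x)^+\le\sum_jn_x^j\,\big|\alpha_j(u,v)-\mathbf 1[J(u_x)=j]\big|.\tag{4.3}$$

The right side vanishes unless $(u,v)$ or $(u,u_x)$ is broken. Every site within $\kappa$ of $u$ has mean at most $M$. Averaging (2.2) over $j$ therefore gives $\omega\le CM$ for both pairs. By Lemma 4.1(d), one of them is broken with probability at most $CM^{-5}$.

The terms of (4.3) with $n^j_x\le M^3$ include $j=0$. Their sum has expectation at most $CM^{-2}\le C\bar n_x/M$. Every other term has $M<n_x^j<M_+$ and, by Lemma 4.1(c), expectation at most $2\lambda_jn_x^j$. These terms are charged to $\mu(U)$. This proves (4.2).

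Finally, take $M_1$ so large that $C/M\le\epsilon\kappa^{-2}$, and apply the repair rule to the numbers $e_a$. Every outcome becomes feasible for Step 3, and its expected size is within the claimed bound. ∎

**Theorem 4.3.** *Under (A1)–(A4), an $\epsilon$-answer to $(m,z)$ can be found in time $g(\epsilon)$ times a polynomial in the input length. The function $g$ depends only on $d,r,\kappa$, and $m$ may be given in binary.*

*Proof.* Fix $(i,\theta)$, and give each node the value of $\pi$ chosen by its own block. If an arc leaves its block, both blocks assign $\bar\pi$ to its head. So we obtain one potential with $\Delta_a\pi\le(1+2\epsilon)\ell_a(n)$ on every arc. The returned placement has value at least $z'/(1+2\epsilon)$.

To bound its size, sum Lemma 4.2 over the blocks and average over $i$ and $\theta$.

Let $E$ be the sum of $\bar n_x$ over sites closer than $M^9+2\kappa$ to a block boundary. Its average over $\theta$ is at most $C|\bar n|/M$. A site belongs to $Y(U)$ for at most $2^d$ blocks, and for more than one only if it is counted in $E$. Hence $\sum_Q\bar n(U)\le|\bar n|+2^dE$.

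Let $R_i$ be the sum of the values $\bar n_x$ that lie in $(1/M_+,1/M)\cup(M,M_+)$. These ranges are disjoint for different $i$, so $\sum_iR_i\le|\bar n|$. A bad site that is counted in neither $E$ nor $R_i$ has $\bar n_x\le M$, and lies within $2\kappa$ of a site $x'$ with $\bar n_{x'}>M$. Either $x'$ is counted in $R_i$, or it is huge and $\bar n_x\le\bar n_{x'}/M$. Therefore

$$\sum_QB(U)\le C\big(E+R_i+|\bar n|/M\big).$$

The ranges $(M_i,M_{i+1})$ in the definition of $\mu$ are also disjoint, and the window representations do not depend on $i$. Thus the average of $\sum_Q\mu(U)$ over $i$ and $\theta$ is at most $6^d|\bar n|/I$.

Some $(i,\theta)$ consequently uses at most $(1+C/M_1+C/I)|\bar n|$ monitors. Here $C$ does not depend on $M_1$ or $I$, so we can make this at most $(1+\epsilon)m'$. Rescaling $\epsilon$ gives an $\epsilon$-answer.

Step 3, and linear optimization over $P_W$, are mixed-integer linear programs whose dimension is bounded in terms of $d,r,\kappa,\epsilon$. Lenstra's algorithm [14] solves such programs in a function of the dimension times a polynomial in the bit length. The polynomial equivalence of optimization and separation for rational polytopes [10] then gives a separation oracle for each $P_W$. Hence (4.1) can be solved by the ellipsoid method within the stated time. ∎

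## 5. Exact Budgets and Continuous Paths

**5.1. Removing the extra monitors.**

**Lemma 5.1.** *Assume (A1)–(A3) and $b\le1$. There is a number $z_\epsilon$, depending only on $d,r,\kappa,\epsilon$, such that $\mathrm{OPT}(m)\ge z_\epsilon$ implies*
$$\mathrm{OPT}\big(\lfloor(1-\epsilon/12)m\rfloor\big)\ge(1-\epsilon)\,\mathrm{OPT}(m).$$

*Proof.* Take an optimal placement of $m$ monitors, with value $z$ and truncated labels $\pi$.

A cell with $k$ monitors can be thinned as follows. Divide it into subcubes of side $\xi$, and keep a fraction $1-\epsilon$, rounded up, of the monitors in each. Add blankets of height $\lceil\kappa\sqrt d\,\xi k\rceil$ on the cells within $r$. By (A1), every arc retains at least $1-\epsilon$ times the rate that the cell supplied. The new count is at most

$$(1-\epsilon)k+\xi^{-d}+C(\xi k+1).$$

For suitable $\xi$ and $k_1$ depending on $\epsilon$, this is at most $(1-\epsilon/2)k$ whenever $k\ge k_1$. If cells with at least $k_1$ monitors hold $m/3$ monitors or more, thinning them proves the lemma.

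Otherwise, choose $k_2=Ck_1$ with $C$ large. At most $m/3$ of the monitors in the other cells lie within $r+\kappa$ of a cell with $k_2$ or more monitors. So at least $m/3$ monitors have no such cell nearby. By (2.2), $\pi$ varies by at most $Ck_2$ over the nodes within $r$ of any one of these monitors. Choose $z_\epsilon$ so that $Ck_2\le\epsilon z_\epsilon/2$.

Let $J=[\theta-\epsilon z,\theta]$, with $\theta$ uniform in $[0,2z]$. Remove each monitor for which all nodes within $r$ have $\pi\in J$. Each of the monitors just counted is removed with probability at least $\epsilon/4$, so some $\theta$ removes at least $\epsilon m/12$.

Let $G(t)$ be the length of $[0,t]\setminus J$. Then $\Delta_aG(\pi)\le(\Delta_a\pi)^+$ on every arc, and $\Delta_aG(\pi)=0$ on every arc seen by a removed monitor. The remaining placement therefore has value at least $G(z)\ge(1-\epsilon)z$. ∎

**Corollary 5.2.** *Assume (A1)–(A3) and $b\le1$, and fix $\epsilon$. Suppose that either*

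*(i) $\mathrm{OPT}(m)$ exceeds a constant depending only on $d,r,\kappa,\epsilon$; or*

*(ii) there is one origin, at distance at least $1$ from all destinations, and $\mathrm{OPT}(m)\ge\epsilon$.*

*Then at most $m$ monitors with value at least $(1-\epsilon)\mathrm{OPT}(m)$ can be found in quasi-polynomial time. Under (A4), the time is polynomial.*

*Proof.* Chaining (2.2) gives $\mathrm{OPT}(m)\le\kappa|V|(m+1)$. In case (i), compute $(\epsilon/12)$-answers with budget $\lfloor(1-\epsilon/12)m\rfloor$ for all powers $z$ of $1+\epsilon$ between $1$ and this bound. Keep the best placement, apply Lemma 5.1, and rescale $\epsilon$.

In case (ii), blankets around the origin show that $\mathrm{OPT}(m)\ge\lfloor m/C\rfloor$. So either (i) holds or $m$ is bounded in terms of $\epsilon$. If $m$ is bounded, enumerate all placements on a grid of mesh $\epsilon^2/(C(m+1)|V|)$. This loses at most $\epsilon^2$ on any simple path. ∎

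**5.2. Continuous paths.** Now let the adversary follow any rectifiable curve in $X$. Its exposure is the integral, with respect to arc length, of

$$f(y)=f_0(y)+\sum_{x\in\mathbf x}\phi(y-x).$$

We assume that $b>0$ and that $f_0:X\to[b,\kappa b]$ is $\kappa b$-Lipschitz. The profile $\phi:\mathbb R^d\to[0,\kappa]$ is $\kappa$-Lipschitz, vanishes outside the unit ball, and has $\phi(0)\ge1/\kappa$. The origin and destination sets are disjoint unions of closed cells or of their faces of any dimension.

**Corollary 5.3.** *In this model, for fixed $\epsilon$, an $\epsilon$-answer can be found in time quasi-polynomial in $\operatorname{vol}(X)$, $m$, $z+1/z$, and $1+1/b$. If $1/\kappa\le b\le1$, it can be found in time $g(\epsilon)$ times a polynomial in $\operatorname{vol}(X)$ and the input length.*

*Proof.* Let $1/\sigma$ be a large integer. Take the nodes $X\cap\sigma^2\mathbb Z^d$ and all arcs of length at most $3\sigma$. Set $f_a=f_0(c_a)$ and $\phi_a(x)=\phi(c_a-x)$. By § 2.2, (A1)–(A3) hold with constants independent of $\sigma$.

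Suppose that $\ln f$ is $\Gamma$-Lipschitz and $\sigma\le\epsilon/(C(1+\Gamma))$. We claim that the network value and the continuous value agree within a factor $1+\epsilon$. A network path is a polygonal curve, and $f$ changes by a factor of at most $e^{3\Gamma\sigma}$ along each arc. Conversely, cut a curve into parts of length between $\sigma$ and $2\sigma$, and round their endpoints to nodes. The arc replacing a part is at most $1+C\sigma$ times as long, and it lies within $C\sigma$ of every point of the part. This proves the claim.

Every placement of at most $2m$ monitors has $\Gamma\le\kappa(1+2m/b)$. The first statement now follows from Theorem 3.4.

For the second statement, we smooth a placement. For a cell with center $y$, let $\Psi(y)=\sum_{x\in\mathbf x}e^{-\|y-x\|}$. Add a blanket of height $\lfloor c\epsilon\Psi(y)\rfloor$ to this cell, where $c$ is a small constant. Since $\sum_y\Psi(y)\le C|\mathbf x|$, this adds at most $\epsilon|\mathbf x|$ monitors.

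On the cell, the new field is at least $\epsilon(1+\Psi(y))/C$. At most $C\Psi(y)$ old and new monitors reach the cell, so the field is $C(1+\Psi(y))$-Lipschitz there. Hence $\Gamma\le C/\epsilon$.

We may therefore choose $\sigma$ in terms of $\epsilon$ alone, and (A4) holds with $\kappa$ enlarged accordingly. Smoothing an optimal placement shows that the network has a nearly optimal solution. Smoothing the output of Theorem 4.3 transfers its value back to curves. Rescale $\epsilon$. ∎

## 6. Limits of Approximation

We use the detection law (2.3) on the unit grid, with $\delta_p=1/4$ and $R=1/5$, and we measure exposure in bits. A monitor on a midpoint adds $2$, and no monitor reaches two distinct midpoints. The origins are the first column and the destinations are the last.

**Theorem 6.1.** *Unless P = NP, there is an $\epsilon_0>0$ such that $\epsilon_0$-answers cannot be found in polynomial time for either of the following classes:*

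*(a) the networks of [18] with eight columns, arbitrarily many rows, and native arc exposures in $[1,9]$;*

*(b) two-dimensional grids with all arcs of length at most $31$ and native arc exposures in $\{0,1,2\}$.*

*Moreover, unless P = NP, no algorithm finds $\epsilon$-answers under (A1)–(A4) in time polynomial in the input length and $1/\epsilon$, for suitable fixed $d,r,\kappa$.*

*Proof.* Vertex cover on cubic graphs is NP-hard to approximate within some constant factor greater than $1$ [1]. Subdivide every edge of such a graph twice. This raises the minimum cover by exactly the number of original edges, and hence by a factor of at most $4$. The resulting graph is therefore also hard to approximate. It has maximum degree $3$ and three independent classes: the original vertices, the first subdivision vertices, and the second subdivision vertices.

*The gadget.* For each vertex $u$ of class $i\in\{1,2,3\}$, create:

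- an arc $a_u$ of exposure $0$ from column $2i$ to column $2i+1$;
- an entry path of exposure $i-1$ from column $1$ to the tail of $a_u$;
- an exit path of exposure $3-i$ from the head of $a_u$ to column $8$.

For each edge $uv$ with classes $i<j$, add a path of exposure $j-i-1$ from the head of $a_u$ to the tail of $a_v$. All these paths advance one column per arc and have their own nodes, apart from the attachments just described. The exposure of each is placed on its first arc.

A route through $k$ of the arcs $a_u$ has exposure $3-k$. Monitors on the arcs $a_u$ of a vertex cover therefore give value at least $2$.

Conversely, assign $a_u$, its entry and exit paths, and the connecting paths leaving it to $u$. Suppose that distinct gadget arcs have distinct midpoints. Each monitor then sees arcs assigned to at most one vertex. If the value exceeds $1$, the route through exactly $a_u$ and $a_v$ is seen by some monitor, for every edge $uv$. The assigned vertices form a cover no larger than the placement.

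*Class (a).* Put the gadget nodes in distinct rows whose pairwise sums are all different. A greedy choice needs only polynomially many rows, and it makes the gadget midpoints distinct. Add $1$ to the exposure of each gadget arc, and give all other arcs exposure $9$. The two thresholds become $9$ and $8$. Trying every $m$, an algorithm for sufficiently small $\epsilon_0$ would approximate vertex cover within $1+\epsilon_0$.

*Class (b).* Put the gadget nodes in distinct rows divisible by $40$, and stretch each of the seven layers over polynomially many columns. A node in row $y$ has at most four outgoing arcs. In one step, send them to the rows $y,y+10,y+20,y+30$. Incoming arcs merge in the same way.

In between, permute the rows divisible by $10$ by adjacent exchanges, one at a time. An exchange takes two steps, along

$$y\to y+1\to y+10\qquad\text{and}\qquad y+10\to y+2\to y,$$

while all other paths go straight. The resulting paths have disjoint interiors and distinct midpoints, and all steps have length at most $31$. Put the exposure of each gadget arc on its first step, and give the other steps exposure $0$. Give all remaining arcs exposure $2$. The thresholds are again $2$ and $1$.

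*The last statement.* In class (b), add $1$ to the exposure of every step, and give all remaining arcs exposure $33$. Assumptions (A1)–(A4) now hold with fixed constants. Each arc's exposure is at least its former exposure plus the number of columns it advances, with equality on steps. With $n_c$ columns, the thresholds become $n_c+1$ and $n_c$. An $\epsilon$-answer with $\epsilon<1/(n_c+m+1)$ then decides whether a cover of size $m$ exists. ∎

The same reductions exclude quasi-polynomial schemes for classes (a) and (b), unless every problem in NP can be solved in quasi-polynomial time.

## 7. Conclusion

Under (A1)–(A3), the problem of placing any number of monitors in continuous space has a quasi-polynomial approximation scheme that uses $1+\epsilon$ times the budget, whatever the strength of the monitors. Under (A4) as well, the scheme is polynomial. Corollary 5.2 removes the extra monitors when $b\le1$ and the optimal exposure is large, or when there is a single origin and the optimum is not too small. Long moves and unbounded variation of the native rate each make the problem hard to approximate.

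Three questions remain open. We do not know whether Theorem 3.4 can be made polynomial for all $b$. Our bound on $g(\epsilon)$ in Theorem 4.3 is triply exponential in a power of $1/\epsilon$, although much smaller windows may suffice. Finally, an adversary restricted to short forward moves on a wide grid need not satisfy (A3), and neither our algorithms nor our hardness results settle that case when the native rate has bounded variation.
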